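\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\pf}[1]{\bigskip\noindent\textit{#1}.\ }
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\square$}

\title{\Large Sharp Limits for Simultaneous Rank Tests\\ That Pool Pairwise Rankings in One-Way Layouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Steel--Dwass test compares two treatments through their own ranks alone. Mansouri and Zhang proposed to improve it by pooling information from all the pairwise rankings. We determine how much any such pooling can gain under strong control of the familywise error rate. Consider $g$ treatments with $n$ replications each, where $n^{-1}\log g\to c$, and a symmetric log-concave error density satisfying a mild tail condition. We find the critical value of $c$ below which a given shift can be detected whatever the other effects may be. It is $J$ for separate rankings, $\min(2J,K)$ for arbitrary rank procedures, and $K$ for unrestricted procedures. Here $J$ is a Jensen--Shannon divergence and $K$ is a Kullback--Leibler divergence. Pooling ranks therefore reduces the required sample size by a factor that exceeds one and is at most two, and that equals two for large shifts. The lower bounds hold even if the error distribution is known. They are attained by procedures that control the error rate in finite samples for every continuous distribution. We also give an exact limit for fixed $n\ge3$, and a distribution-free test that matches the power of Tukey's test for normal errors when $n\geq3$ and $g\to\infty$. Finally, we compute the limiting worst-case error rate of the pooled test of Mansouri and Zhang, and show that it can exceed the nominal level.
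\end{abstract}

\noindent\textbf{Key Words}: Multiple comparisons; Familywise error rate; Pairwise ranking; Minimax power.

\section{Introduction}

Rank methods for comparing all pairs of treatments are of two classical kinds. Steel \cite{steel} and Dwass \cite{dwass} rank each pair of samples separately, while Dunn \cite{dunn} ranks all samples together. Separate ranking controls the familywise error rate (FWER) in the strong sense. The usual test based on overall ranking does not, Oude Voshaar \cite{oude}. On the other hand, a separate ranking ignores all but two of the samples, although every sample carries information on the common error distribution.

Mansouri and Zhang \cite{mz} proposed a compromise. They rank the pairs separately, but studentize each statistic by a weighted average of the scale estimates from all pairs. This raises the question of how much can be gained by letting the decision on one pair depend on the rankings of the other pairs, if strong control is to be kept.

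Earlier comparisons of the two kinds of ranking concern particular statistics and a fixed number of treatments. Koziol and Reid \cite{koziol} proved an asymptotic equivalence, and Fairley and Pearl \cite{fairley} computed approximate Bahadur efficiencies. For two samples, H\'ajek \cite{hajek} showed that rank tests attain the best exact Bahadur slope. For many samples, distribution-free methods have been analysed for finding a few anomalies against an identically distributed background, see Arias-Castro et al.\ \cite{arias}, Stoepker et al.\ \cite{stoepker} and Zou et al.\ \cite{zou}. Strong control allows no such background, because the treatments may form any number of groups with equal effects. Barber and Samworth \cite{barber} and Ignatiadis and Roquain \cite{ign} pool randomization distributions across independent tests, but they control the false discovery rate. We know of no earlier determination of the best power of rank procedures for all pairwise comparisons with many treatments.

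We answer the question for balanced one-way layouts in which the number of treatments grows exponentially with the sample size, and for a class of error densities that includes the normal, logistic and double exponential. Two configurations limit a rank procedure. In the first, all effects are equal. In the second, the treatments form widely separated null pairs. Our main result is that there is no further obstacle: one distribution-free rank procedure attains the smaller of these two limits, uniformly over all configurations.

In section 2 we formulate the problem and define the tests. In section 3 we state the sharp thresholds, the results for few replications, and the limiting error rate of the weighted test of \cite{mz}. The last of these shows that the claim of strong control made in \cite{mz} is incorrect. Section 4 gives numerical values. Proofs are in the appendix.

\section{Problem Formulation and Pooled Tests}

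Consider the model
\begin{equation}\label{model}
Y_{ij}=\mu_i+\varepsilon_{ij},\qquad i=1,\ldots,g;\ j=1,\ldots,n,
\end{equation}
where the $N=gn$ errors are independent with a continuous cdf $F$. This is the balanced analysis of covariance model of \cite{mz} when covariates are absent or their coefficients are known. The hypotheses are $H_{ii'}:\mu_i=\mu_{i'}$, $1\le i<i'\le g$. Fix $\alpha\in(0,1)$. A procedure, which may be randomized, has \emph{level $\alpha$ at $F$} if for every $\mu$ it rejects some true hypothesis with probability at most $\alpha$. Its \emph{guaranteed power} is
\[
\pi(\delta)=\min_{i<i'}\ \inf_{\mu:\,|\mu_i-\mu_{i'}|\ge\delta}P_\mu(H_{ii'}\mbox{ is rejected}),
\qquad \pi(\infty)=\lim_{\delta\to\infty}\pi(\delta).
\]

Let $R_{ii'}$ be the vector of ranks obtained by ranking samples $i$ and $i'$ together. We consider three classes of procedures, $\cS\subset\cR\subset\cU$.
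\begin{itemize}
\item[$\cS$:] The decision on $H_{ii'}$ depends on the data only through $R_{ii'}$. The Steel--Dwass test is an example.
\item[$\cR$:] The decisions depend on the data only through the collection of all the $R_{ii'}$. The test of \cite{mz} and stepwise rank tests are examples.
\item[$\cU$:] There is no restriction.
\end{itemize}
Any two observations are compared in some pairwise ranking, so the pairwise rankings together determine the overall ranking. Thus $\cR$ is the class of all rank procedures.

\subsection{Partition Tests}

A \emph{partition} $\cP$ divides the line into $L\geq 2$ cells $(t_{l-1},t_l]$ by cutpoints $t_1<\cdots<t_{L-1}$, with $t_0=-\infty$ and $t_L=\infty$. Let $u_r(\cP)$ be the vector of cell counts of sample $r$. For count vectors $u$ and $v$ with totals $n$ and $2n$, define the hypergeometric probability
\[
h(u\mid v)=\binom{2n}{n}^{-1}\prod_{l=1}^L\binom{v_l}{u_l}.
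\]
Call $u$ a \emph{half} of $v$ if $|u_l-v_l/2|\le 1/2$ for every $l$. A half always exists, since $v$ has an even number of odd entries.

A \emph{template} $\tau$ is a set of partitions with a common number $L_\tau$ of cells. It may depend on the data through the overall order statistics $Y_{(1)}<\cdots<Y_{(N)}$. Fix a countable list of templates with nonrandom $L_\tau$ and nonrandom weights $\omega_\tau>0$, where $\sum_\tau\omega_\tau\le1$. Say that sample $r$ \emph{matches} $(\tau,v)$ if $u_r(\cP)$ is a half of $v$ for some $\cP\in\tau$, and let
\[
m_{ii'}(\tau,v)=2+\#\{r\ne i,i':\ \mbox{sample $r$ matches }(\tau,v)\}.
\]
The \emph{partition test} rejects $H_{ii'}$ if, for some $\tau$ and some $\cP\in\tau$, the counts $u=u_i(\cP)$ and $v=u_i(\cP)+u_{i'}(\cP)$ satisfy
\begin{equation}\label{rule}
h(u\mid v)\le\frac{\alpha\,\omega_\tau}{(2n+1)^{3L_\tau}\,m_{ii'}(\tau,v)^2}.
\end{equation}
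In effect the Bonferroni factor $g^2$ is replaced by the squared number of samples that resemble the \emph{pooled} pair. We use one list of templates for each class.

\begin{itemize}
\item[\textbf{S.}] For each $L\ge2$ there is one template, consisting of all partitions with $L$ cells, and it has weight $2^{-L}$. Every sample matches, so $m_{ii'}=g$ and the test belongs to $\cS$.

\item[\textbf{R.}] Each template is a single partition with cutpoints $Y_{(sk_1)},\ldots,Y_{(sk_{L-1})}$, where $s\in\{1,2,4,\ldots\}$ and $1\le k_1<\cdots<k_{L-1}\le N/s$ are integers. Its weight is
\begin{equation}\label{weight}
\omega=\frac{s}{N}\cdot\frac{4^{-L}}{1+\log_2N}\prod_{l=2}^{L-1}(k_l-k_{l-1})^{-2}.
\end{equation}
These weights sum to at most one, because $k_1$ has at most $N/s$ values and $\sum_k k^{-2}<2$. The test belongs to $\cR$.

\item[\textbf{U.}] Each template consists of all real translates of one partition with rational cutpoints. The weights are any positive numbers with sum one that do not depend on $n$ or $g$.
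\end{itemize}

Tests based on the probability of a table of counts go back to Hoeffding \cite{hoeffding}. Weights computed from pooled samples were used by Westfall, Kropf and Finos \cite{westfall}, and conditioning on a pooled pair and the remaining samples appears in Fithian and Lei \cite{fithian}. The ingredients introduced here are the count $m_{ii'}$ and its combination with the weights \eqref{weight}.

\subsection{A Pooled Signed Rank Test}

For small $n$ we pool in a different way. To test $H_{ii'}$, form the differences $Z_j=Y_{ij}-Y_{i'j}$, $j=1,\ldots,n$. Add to them the reference differences $Y_{r,2l-1}-Y_{r,2l}$ for $r\ne i,i'$ and $l\le\lfloor n/2\rfloor$. This gives $\nu=n+(g-2)\lfloor n/2\rfloor$ differences in all. Let $(\nu+1)p_j$ be the number of them whose absolute value is at least $|Z_j|$. With $G(z)=2\{1-\Phi(z)\}$, reject $H_{ii'}$ if
\begin{equation}\label{signed}
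|S_{ii'}|>\Big\{2\log\frac{g(g-1)}{\alpha}\Big\}^{1/2},\qquad
S_{ii'}=n^{-1/2}\sum_{j=1}^n\mathrm{sgn}(Z_j)\,G^{-1}(p_j).
\end{equation}
This test ranks differences of observations, so it does not belong to $\cR$. Within-group contrasts were used as null references by Pan \cite{pan}, and ranking among negative controls is studied by Gao and Zhao \cite{gao}.

\section{Error Rates and Limits on Power}

\begin{theorem}\label{valid}
For all $n,g\ge2$, every partition test and the test \eqref{signed} have level $\alpha$ at every continuous $F$.
\end{theorem}

\subsection{Many Treatments}

Assume that $F$ has a density $f=e^{-V}$ such that
\begin{equation}\label{cond}
V\mbox{ is finite, even and convex, and }V(x+1)/V(x)\to1\mbox{ as }x\to\infty.
\end{equation}
Write $D(\cdot\|\cdot)$ for Kullback--Leibler divergence, $F_t=F(\cdot-t)$ and $M_\delta=(F+F_\delta)/2$. Define
\[
J(\delta)=D(F\|M_\delta),\qquad K(\delta)=D(F\|F_{\delta/2}),
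\]
and
\[
c_{\cS}(\delta)=J(\delta),\qquad c_{\cR}(\delta)=\min\{2J(\delta),K(\delta)\},\qquad c_{\cU}(\delta)=K(\delta).
\]

\begin{theorem}\label{main}
Assume \eqref{cond}, fix $\delta>0$, and let $n,g\to\infty$ with $n^{-1}\log g\to c\in(0,\infty)$. Let $\mathcal C$ be one of $\cS,\cR,\cU$.
\begin{itemize}
\item[(i)] If $c>c_{\mathcal C}(\delta)$, every sequence of procedures in $\mathcal C$ of level $\alpha$ at $F$ has $\limsup\pi(\delta)\le\alpha$.
\item[(ii)] If $c<c_{\mathcal C}(\delta)$, the corresponding partition test \textbf{\upshape S}, \textbf{\upshape R} or \textbf{\upshape U} has $\pi(\delta)\to1$.
\end{itemize}
\end{theorem}

The procedures in (i) may depend on $F$ and $\delta$, while those in (ii) depend on neither. Power $\alpha$ can be obtained without looking at the data.

\begin{corollary}\label{size}
Assume \eqref{cond}, and fix $\delta>0$ and $\pi_0\in(\alpha,1)$. Let $n_{\mathcal C}(g)$ be the least $n$ for which some procedure in $\mathcal C$ of level $\alpha$ at $F$ has $\pi(\delta)\ge\pi_0$. Then $n_{\mathcal C}(g)\sim(\log g)/c_{\mathcal C}(\delta)$ as $g\to\infty$. In particular
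\[
1<\lim_{g\to\infty}\frac{n_{\cS}(g)}{n_{\cR}(g)}\le2,
\]
with equality on the right for all sufficiently large $\delta$. The limit of $n_{\cR}(g)/n_{\cU}(g)$ equals one exactly when $K(\delta)\le2J(\delta)$, and it tends to infinity with $\delta$.
\end{corollary}

Since $J(\delta)\to\log2$ as $\delta\to\infty$, the largest number of treatments for which some fixed shift is detectable is, on the exponential scale, $2^n$ for separate rankings and $4^n$ for pooled rankings.

\subsection{Few Replications}

The limit $4^n$ has an exact form that needs no assumption on $F$ beyond continuity.

\begin{theorem}\label{finite}
Let $n\ge3$ and $g\ge2$, and let $F$ be continuous. Put $g_0=\lfloor g/2\rfloor$ and $\kappa=2/\binom{2n}{n}$. A procedure in $\cR$ of level $\alpha$ at $F$ with $\pi(\infty)=1$ exists if and only if
\begin{equation}\label{exact}
\alpha\ge1-(1-\kappa)^{g_0}.
\end{equation}
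Moreover, every procedure in $\cR$ of level $\alpha$ at $F$ satisfies $\pi(\infty)\le\alpha+(4g_0\kappa)^{-1/2}$.
\end{theorem}

Thus for fixed $n$ and $g\to\infty$, rank procedures have trivial guaranteed power even against an infinite shift. The next theorem shows that a distribution-free test need not have this defect.

\begin{theorem}\label{tukey}
Let $F$ be $N(0,\sigma^2)$ and $g\to\infty$, and let $n\ge3$ depend on $g$ in any way. Uniformly in $\delta>0$, the test \eqref{signed} satisfies
\begin{equation}\label{tukeypower}
\pi(\delta)\ge\Phi\Big(\frac{\delta}{\sigma}\sqrt{\frac n2}-2\sqrt{\log g}\Big)-o(1).
\end{equation}
The first term on the right is, up to a uniform $o(1)$, the power of Tukey's studentized range test at a difference $\delta$.
\end{theorem}

\subsection{The Weighted Estimate of Scale}

Let $\phi$ be nondecreasing, nonconstant and square integrable on $(0,1)$, with variance $\sigma_\phi^2$. Give rank $k$ in a pairwise ranking the score $a(k)=\phi\{k/(2n+1)\}$. Let $\bar a_{i,ii'}$ and $\bar a_{i',ii'}$ be the two mean scores, and let $\hat\sigma^2_{ii'}$ be the within-sample mean square of the scores. In model \eqref{model}, the statistic of \cite[section 2.2]{mz} is
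\[
T_{ii'}=\frac{\bar a_{i,ii'}-\bar a_{i',ii'}}{(2\hat\sigma_w^2/n)^{1/2}},\qquad
\hat\sigma_w^2=\binom g2^{-1}\sum_{r<r'}\hat\sigma^2_{rr'}.
\]
Let $W_k$ be the cdf of the range of $k$ independent standard normal variables, with $W_1(x)=1$ for $x\ge0$. The nominal large-sample critical value $q_g$ solves $W_g(\sqrt2q_g)=1-\alpha$. Define
\[
\rho=1-\sigma_\phi^{-2}\Big(\int_{1/2}^1\phi-\int_0^{1/2}\phi\Big)^2\in[0,1).
\]
Wilcoxon scores have $\rho=1/4$, and normal scores have $\rho=1-2/\pi$.

\begin{theorem}\label{weighted}
Fix $g$ and a continuous $F$. Reject $H_{ii'}$ when $|T_{ii'}|$ exceeds a nonrandom critical value that tends to $q>0$ as $n\to\infty$. Then
\begin{equation}\label{worst}
\lim_{n\to\infty}\sup_\mu\mathrm{FWER}
=\max_{k_1+k_2+\cdots=g}\Big[1-\prod_bW_{k_b}\Big(q\sqrt{2\{\rho+(1-\rho)\theta\}}\Big)\Big],
\end{equation}
where the $k_b$ are positive integers and $\theta=\sum_b\binom{k_b}2/\binom g2$. For $q=q_g$, the right side tends to one as $g\to\infty$. If $\rho>0$, the least $q$ for which it is at most $\alpha$ is $\{\rho^{-1/2}+o(1)\}q_g$ as $g\to\infty$.
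\end{theorem}

The cause is that false hypotheses bias $\hat\sigma^2_w$ downwards. The joint normal limit obtained in \cite{mz} under the global null hypothesis is not in question. The error rates simulated there were also computed with all effects equal, which is why they do not show the inflation.

\section{Numerical Illustration}

Table 1 gives the thresholds of Theorem \ref{main} for standard normal errors, for which $K(\delta)=\delta^2/8$. At $\delta=2$, pooling saves about a third of the observations asymptotically, and ranks then lose nothing. At $\delta=4$ it saves half, but ranks still need about 58\% more observations than test \textbf{U}.

\begin{table}[ht]
\centering
\caption{Critical values of $n^{-1}\log g$ for standard normal errors}
\medskip
\begin{tabular}{lccccc}
\hline
$\delta$&1&2&3&4&$\infty$\\
\hline
Separate rankings&0.111&0.337&0.527&0.633&$\log2$\\
Pooled rankings&0.125&0.500&1.054&1.265&$\log4$\\
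Unrestricted&0.125&0.500&1.125&2.000&$\infty$\\
\hline
\end{tabular}
\end{table}

Now let $\alpha=0.05$. Condition \eqref{exact} allows at most 3, 13 and 47 treatments for $n=4$, 5 and 6. With Wilcoxon scores and $q=q_g$, the limit \eqref{worst} is $0.097$ for $g=3$. For $g=6$, three null pairs already give about $0.20$.

The inflation also occurs at fixed effects. For Wilcoxon scores, \eqref{anova} in the appendix shows that $\hat\sigma^2_{ii'}/\sigma^2_\phi\to1-3\{P(Y_{i1}>Y_{i'1})-1/2\}^2$ in probability. Take standard normal errors and the effects $(1,1,2,2,4,4)$ used in the power study of \cite{mz}, without the covariate. Then $\hat\sigma_w^2/\sigma_\phi^2\to0.617$ and $q_6=2.850$. The FWER therefore tends to $1-\{1-G(2.850\sqrt{0.617})\}^3\approx0.074$. This contradicts the corollary on strong control in section 3 of \cite{mz}.

\section{Concluding Remarks}

For balanced one-way layouts with many treatments and errors satisfying \eqref{cond}, pooling the pairwise rankings reduces the sample size needed for a fixed shift by the factor $\min(2,K/J)$, and no rank procedure does better. Averaging the scale estimates can destroy strong control. The full gain is obtained by using the other samples to estimate the multiplicity of each comparison.

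The partition tests are meant to establish what is attainable. Their polynomial factors and their search over partitions make them unsuitable for routine use. The signed rank test is easy to compute, but we have analysed its power only for normal errors. Unbalanced designs and unknown covariate coefficients are not covered.

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix}

\noindent\textit{Proof of Theorem \ref{valid}}.\
Consider first a partition test. Fix $\tau$ and $v$, and put $B=(2n+1)^{L_\tau}$. For a true $H_{ii'}$, let $\cG$ be generated by the other samples and the unordered pooled sample of $i$ and $i'$. Let $\chi_{ii'}$ indicate that some $\cP\in\tau$ gives this pooled sample the counts $v$. The template, $\chi_{ii'}$ and $m_{ii'}=m_{ii'}(\tau,v)$ are all $\cG$-measurable.

Divide the ordered pooled sample into consecutive sets of sizes $v_1,v_2,\ldots$, and let $u$ count the members of sample $i$ in these sets. Every partition with pooled counts $v$ has $u_i(\cP)=u$. Given $\cG$, the vector $u$ has law $h(\cdot\mid v)$ on at most $B$ points. Hence $P\{h(u\mid v)\le x\mid\cG\}\le Bx$ for any $\cG$-measurable $x\ge0$. A half of $v$ maximizes every factor of $h$, so the event $E_{ii'}$ that $u$ is a half of $v$ has conditional probability at least $1/B$. It follows that
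\[
P\{H_{ii'}\mbox{ is rejected through }(\tau,v)\}
\le\frac{\alpha\omega_\tau}{B^2}E\Big[\frac{\chi_{ii'}}{m_{ii'}^2}\Big]
\le\frac{\alpha\omega_\tau}{B}E\Big[\frac{\chi_{ii'}1_{E_{ii'}}}{m_{ii'}^2}\Big].
\]
Let $m$ be the total number of samples that match $(\tau,v)$. If $\chi_{ii'}1_{E_{ii'}}=1$, then samples $i$ and $i'$ both match, and so $m_{ii'}=m$. This happens for at most $\binom m2$ pairs. The sum of the last expectation over the true hypotheses is therefore at most one. Summing over the at most $B$ vectors $v$, and then over $\tau$, gives $\mathrm{FWER}\le\alpha$.

Now consider \eqref{signed}. Under $H_{ii'}$ the $\nu$ differences are independent with a common continuous symmetric law, whatever the other effects are. Their signs are independent fair signs, and the ranks of their absolute values form an independent uniform permutation. Let $\psi(x)=\cosh\{\lambda n^{-1/2}G^{-1}(x)\}$, which is convex on $(0,1)$. Then
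\[
Ee^{\lambda S_{ii'}}=E\prod_{j=1}^n\psi(p_j)
\le\Big\{\frac1\nu\sum_{k=1}^\nu\psi\Big(\frac k{\nu+1}\Big)\Big\}^n
\le\Big(\int_0^1\psi\Big)^n=e^{\lambda^2/2}.
\]
The first inequality is Maclaurin's. The second is Jensen's, applied to each of $\nu$ uniform order statistics. Thus $P(|S_{ii'}|>z)\le2e^{-z^2/2}$, and Bonferroni's inequality finishes the proof.\done

\bigskip
The lower bounds use a standard truncated second moment argument, see for example Ingster \cite{ingster}.

\begin{lemma}\label{plant}
Let $P_0,Q_0$ be probability measures with $D(P_0\|Q_0)<c$, and let $n^{-1}\log g_0\to c$ as $n\to\infty$. Take $g_0$ independent samples of size $n$ from $Q_0$. Replacing one of them, chosen uniformly, by a sample from $P_0$ changes their joint law by $o(1)$ in total variation.
\end{lemma}

\noindent\textit{Proof}.\ The likelihood ratio is the mean $\bar\Lambda$ of $g_0$ independent copies of $\Lambda=dP_0^n/dQ_0^n$. Split $\Lambda$ according to whether it exceeds $x$. Under $Q_0^n$ the lower part has variance at most $x$, and the upper part has mean $P_0^n(\Lambda>x)$. Hence
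\[
E|\bar\Lambda-1|\le(x/g_0)^{1/2}+2P_0^n(\Lambda>x).
\]
Take $x=e^{nc'}$ with $D(P_0\|Q_0)<c'<c$, and apply the law of large numbers to $\log\Lambda$.\done

\begin{lemma}\label{div}
Under \eqref{cond}, $J$ and $K$ are finite and nondecreasing on $(0,\infty)$, and $D(F_d\|M_d)=J(d)$. For $d>0$ and real $t$,
\begin{equation}\label{pyth}
J(d)+D(M_d\|F_t)\ge K(d),
\end{equation}
with equality at $t=d/2$. Also $0<J(d)<K(d)$, $J(d)\le\log2$, and $K(d)\to\infty$ as $d\to\infty$.
\end{lemma}

\noindent\textit{Proof}.\ By \eqref{cond}, for any $\xi,w>0$ there is a constant $C$ such that
\begin{equation}\label{slow}
V(x+y)\le(1+\xi)V(x)+C\qquad\mbox{for all $x$ and all }|y|\le w.
\end{equation}
So $\zeta(t)=D(F\|F_t)=\int\{V(x-t)-V(x)\}f(x)\,dx$ is finite. It is also even, convex and positive for $t\neq0$. Hence $K(d)=\zeta(d/2)$ increases to infinity. Reflection about $d/2$ gives $D(F_d\|M_d)=J(d)$, and then
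\[
J(d)+D(M_d\|F_t)=\tfrac12\{\zeta(t)+\zeta(d-t)\}\ge\zeta(d/2).
\]
Since $M_d$ has larger variance than any translate of $F$, we get $0<J(d)<K(d)$. Since $dF/dM_d\le2$, we get $J(d)\le\log2$.

The location family has monotone likelihood ratio. So at each level, the power of the most powerful test of $F$ against $F_d$ is nondecreasing in $d$. By Blackwell's theorem for dichotomies \cite{blackwell}, this ordering of powers implies that for $\delta\le d$ some Markov kernel maps $(F,F_d)$ to $(F,F_\delta)$. The kernel maps $M_d$ to $M_\delta$, so $J(\delta)\le J(d)$.\done

\pf{Proof of Theorem \ref{main}(i)}
Put $g_0=\lfloor g/2\rfloor$.

\step{Class $\cU$.} At $\mu=0$, the probability of any rejection is at most $\alpha$. Choose $i$ uniformly from $\{1,\ldots,g_0\}$ and, independently, $i'$ from $\{g_0+1,\ldots,2g_0\}$. Change their effects to $-\delta/2$ and $\delta/2$. The probability of a rejection becomes at least $\pi(\delta)$. If $c>K(\delta)$, Lemma \ref{plant} applied to each of the two sets shows that the law of the data changes by $o(1)$. Hence $\pi(\delta)\le\alpha+o(1)$.

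\step{Class $\cS$.} Draw all samples from $M_\delta$. The ranks have the same law as in \eqref{model} at $\mu=0$, so the probability of any rejection is at most $\alpha$. Choose $i,i'$ as above, and draw these two samples from $F$ and $F_\delta$ instead. The decision on $H_{ii'}$ ignores the other samples, so $H_{ii'}$ is rejected with probability at least $\pi(\delta)$. If $c>J(\delta)$, Lemma \ref{plant} again gives $\pi(\delta)\le\alpha+o(1)$.

\step{Class $\cR$.} We use widely separated pairs, a configuration familiar from the study of multiple range tests \cite{hochberg}. Put $\mu_{2b-1}=bT$ and $\mu_{2b}=bT+\vartheta_b$ for $b\le g_0$, and put $\mu_g=0$ if $g$ is odd. Let $T\to\infty$ with $n,g,\vartheta$ fixed. With probability tending to one, the overall ranking is a fixed function of the rankings $R_{2b-1,2b}$, whose joint law does not involve $T$. So the probability that some $H_{2b-1,2b}$ is rejected tends to $E_\vartheta\varphi$, where $\varphi$ is a fixed $[0,1]$-valued function of these rankings. Therefore
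\begin{equation}\label{pairs}
E_0\varphi\le\alpha,\qquad E_\vartheta\varphi\ge\pi(\delta)\quad\mbox{if }\max_b|\vartheta_b|\ge\delta.
\end{equation}
The ranks of a null pair can be generated by a sample of size $n$ from $Q_0=M_\delta\times M_\delta$. Those of a pair with $\vartheta_b=\delta$ can be generated from $P_0=F\times F_\delta$. Since $D(P_0\|Q_0)=2J(\delta)$, Lemma \ref{plant} gives $\pi(\delta)\le\alpha+o(1)$ when $c>2J(\delta)$. The case $c>K(\delta)$ follows from $\cR\subset\cU$.\done

\pf{Proof of Theorem \ref{main}(ii)}
The three tests are unchanged by a common shift of the data, and they treat the samples symmetrically. Passing to subsequences, it suffices to show that $H_{12}$ is rejected with probability tending to one when $\mu_1=0$, $\mu_2\to d\in[\delta,\infty]$, and the other effects vary arbitrarily. Below, ``with high probability'' means with probability tending to one. Fix a small $\epsilon>0$.

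\step{Step 1: a fixed partition.} Work on $[-\infty,\infty]$. Let $F_{\pm\infty}$ be the unit mass at $\pm\infty$, and assign these two points to the end cells of any partition. Put $M=(F+F_d)/2$. Let $J_*=J(d)$ if $d<\infty$ and $J_*=\log2$ otherwise, and let $D_*=\max\{K(\delta)-J_*,0\}$. By Lemma \ref{div},
\begin{equation}\label{stars}
J_*\ge J(\delta),\qquad J_*+D_*\ge K(\delta),\qquad D(M\|F_t)\ge D_*\quad\mbox{for all }t\in[-\infty,\infty].
\end{equation}
The last divergence is infinite if $d$ or $t$ is infinite.

Write $Q[\cP]$ for the vector of cell probabilities under $Q$. For vectors with entries in $[0,1]$, the function $D(p\|q)=\sum_lp_l\log(p_l/q_l)$ is lower semicontinuous. The function
\[
\Psi(p,p')=D(p\|\bar p)+D(p'\|\bar p),\qquad\bar p=(p+p')/2,
\]
is continuous. Let $\cP_k$, $k\geq1$, have as cutpoints the multiples of $2^{-k}$ in $[-k,k]$. These partitions are nested and generate the Borel sets, so divergences computed on $\cP_k$ increase to the full divergences. The sets $\{t:D(M[\cP_k]\|F_t[\cP_k])>D_*-\epsilon\}$ are open and increasing, and they cover the compact space $[-\infty,\infty]$. Hence we can fix $\cP=\cP_k$, with $L\ge3$ cells and cutpoints $t_l$, such that
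\begin{equation}\label{fixed}
\Psi(F[\cP],F_d[\cP])>2J_*-\epsilon,\qquad D(M[\cP]\|F_t[\cP])>D_*-\epsilon\quad\mbox{for all }t.
\end{equation}
All entries of $M[\cP]$ are positive.

\step{Step 2: few samples resemble $M$.} Let $\eta>0$ be smaller than the spacing of the $t_l$. Call $\cP'$ a \emph{perturbation} of $\cP$ if its $l$-th cutpoint lies in $[t_l,t_l+\eta]$ for every $l$. Let $q(t,\eta)$ be the vector of $F_t$-probabilities of the enlarged cells $(t_{l-1},t_l+\eta]$. By \eqref{fixed}, lower semicontinuity and compactness, there are $\gamma>0$ and $T<\infty$ with the following property. For all small $\eta$ and all probability vectors $p$ with $\|p-M[\cP]\|_\infty\le\gamma$,
\begin{equation}\label{tube}
D\{p\|q(t,\eta)\}\ge D_*-\epsilon\ \mbox{ for all }t,\qquad
D\{p\|q(t,\eta)\}\ge c+1\ \mbox{ for }|t|>T.
\end{equation}
Here $\gamma$ is taken smaller than half the least entry of $M[\cP]$. The second bound holds because the interior entries of $q(t,\eta)$ vanish as $|t|\to\infty$.

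Call sample $r$ \emph{mixed} if $\|u_r(\cP')/n-M[\cP]\|_\infty\le\gamma$ for some perturbation $\cP'$. If some perturbation gives the counts $w$, then the observations can be assigned to the enlarged cells with these counts. This has probability at most
\[
\frac{n!}{\prod_lw_l!}\prod_lq_l(\mu_r,\eta)^{w_l}\le\exp[-nD\{w/n\|q(\mu_r,\eta)\}].
\]
Summing over $w$ and using \eqref{tube},
\begin{equation}\label{mixed}
P(\mbox{sample $r$ is mixed})\le(n+1)^L\times
\begin{cases}e^{-n(D_*-\epsilon)}&\mbox{for all }\mu_r,\\ e^{-n(c+1)}&\mbox{if }|\mu_r|>T.\end{cases}
\end{equation}

\step{Step 3: the table of the tested pair.} The density $f$ is bounded. By the Glivenko--Cantelli theorem, $u_1(\cP')/n$ and $u_2(\cP')/n$ are therefore within $O(\eta)+o_p(1)$ of $F[\cP]$ and $F_d[\cP]$, uniformly over perturbations. The entropy bound for binomial coefficients and the bound $\binom{2n}n\ge4^n/(2n+1)$ give
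\[
h(u\mid u+u')\le(2n+1)\exp\{-n\Psi(u/n,u'/n)\}.
\]
Fix $\eta$ sufficiently small. Then with high probability the following hold for every perturbation $\cP'$, with $u=u_1(\cP')$ and $v=u_1(\cP')+u_2(\cP')$:
\begin{equation}\label{table}
h(u\mid v)\le(2n+1)e^{-n(2J_*-\epsilon)},\qquad
\|w/n-M[\cP]\|_\infty\le\gamma\ \mbox{ for every half $w$ of }v.
\end{equation}
As $L$ is fixed, \eqref{rule} holds for large $n$ once $h(u\mid v)m_{12}^2/\omega_\tau$ is exponentially small. We verify this for each test.

\step{Step 4: test S.} Use $\cP$ itself. The weight is constant and $m_{12}=g$, so the quantity is at most $\exp\{n(2c-2J_*+\epsilon)+o(n)\}$. This is exponentially small if $c<J(\delta)$ and $\epsilon$ is small.

\step{Step 5: test U.} Use $\cP$ and the template of its translates, whose weight is constant. A log-concave density has exponential tails, so with high probability all $N$ errors are at most $n^2$ in absolute value. Suppose that this and \eqref{table} hold, and that sample $r$ matches through the translate $\cP+x$. All its cell counts are then positive, so $|x-\mu_r|\le n^2+|t_1|$. Moreover, the sample becomes mixed when $\eta\lfloor x/\eta\rfloor$ is subtracted from it. For each $r$ there are only $O(n^2)$ such shifts. By \eqref{mixed} and Markov's inequality, $m_{12}\le2+ge^{-n(D_*-2\epsilon)}$ with high probability. Then
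\[
h(u\mid v)m_{12}^2/\omega_\tau\le e^{5\epsilon n+o(n)}\big\{e^{-2nJ_*}+g^2e^{-2n(J_*+D_*)}\big\}.
\]
By \eqref{stars}, this is exponentially small if $c<K(\delta)$ and $\epsilon$ is small.

\step{Step 6: test R.} Let $g_1\ge1$ be the number of samples with $|\mu_r|\le T$. We first show that with high probability some template of \textbf{R} is a perturbation of $\cP$ and has weight
\begin{equation}\label{heavy}
\omega\ge e^{-o(n)}g_1/g.
\end{equation}
Let $I=[t_1,t_{L-1}+\eta]$ and $\ell(y)=\sum_{r=1}^gf(y-\mu_r)$. Let $\ell_-$ and $\ell_+$ be the minimum and maximum of $\ell$ on $I$. Since $f$ is positive and continuous, $\ell_-\ge a_0g_1$ for a constant $a_0>0$. For $y,y'\in I$ and any $\xi>0$, \eqref{slow} and Jensen's inequality give
\[
\ell(y')\ge e^{-C}\sum_rf(y-\mu_r)^{1+\xi}\ge e^{-C}g^{-\xi}\ell(y)^{1+\xi}\ge e^{-C}(a_0/g)^\xi\,\ell(y).
\]
As $\xi$ is arbitrary and $\log g=O(n)$, it follows that $\ell_+/\ell_-=e^{o(n)}$.

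Let $s$ be the power of two with $n\eta\ell_-/4<s\le n\eta\ell_-/2$. The number of observations in an interval has mean equal to $n$ times the integral of $\ell$ over it, and its variance is no larger than its mean. By Chebyshev's inequality, with high probability each $[t_l,t_l+\eta]$ contains at least $s$ observations, and $I$ contains at most $2n|I|\ell_+$. Then each $[t_l,t_l+\eta]$ contains an order statistic $Y_{(sk_l)}$, and
\[
k_l-k_{l-1}\le2n|I|\ell_+/s=e^{o(n)},\qquad s/N\ge a_0\eta g_1/(4g).
\]
Substituting in \eqref{weight} proves \eqref{heavy}.

Use this template. By \eqref{table}, every sample that matches is mixed. By \eqref{mixed} and Markov's inequality, with high probability no sample with $|\mu_r|>T$ is mixed, and at most $g_1e^{-n(D_*-2\epsilon)}$ of the others are. Hence
\begin{align*}
h(u\mid v)m_{12}^2/\omega
&\le e^{-n(2J_*-\epsilon)+o(n)}\,\frac g{g_1}\,\big\{2+g_1e^{-n(D_*-2\epsilon)}\big\}^2\\
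&\le e^{5\epsilon n+o(n)}\big\{ge^{-2nJ_*}+g^2e^{-2n(J_*+D_*)}\big\},
\end{align*}
where the second line uses $1\le g_1\le g$. By \eqref{stars}, both terms are exponentially small if $c<\min\{2J(\delta),K(\delta)\}$ and $\epsilon$ is small.\done

\pf{Proof of Corollary \ref{size}}
Discarding replications keeps a procedure in its class, so the best guaranteed power is nondecreasing in $n$. Apply Theorem \ref{main} with $n=\lceil(\log g)/c\rceil$ for $c$ on either side of $c_{\mathcal C}(\delta)$. This gives the asymptotic formula. The remaining statements follow from Lemma \ref{div}.\done

\pf{Proof of Theorem \ref{finite}}
The derivation of \eqref{pairs} is valid for any continuous $F$. Let $A_b$ be the event that one sample of pair $b$ lies entirely below the other. Under $\vartheta=0$ these events are independent, each with probability $\kappa$. The conditional law of the rankings given $A_b$ is the equal mixture of their limit laws as $\vartheta_b\to\pm\infty$, the other $\vartheta$'s being zero. So $E_0(\varphi\mid A_b)\ge\pi(\infty)$.

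If $\pi(\infty)=1$, then $\varphi=1$ on $\bigcup_bA_b$, and \eqref{exact} follows. In general, let $X=\sum_b1_{A_b}$. Then
\[
g_0\kappa\,\pi(\infty)\le E_0(\varphi X)\le\alpha g_0\kappa+\{\mathrm{Var}(\varphi)\mathrm{Var}(X)\}^{1/2}
\le\alpha g_0\kappa+\tfrac12(g_0\kappa)^{1/2},
\]
which is the stated bound on $\pi(\infty)$.

It remains to show that \eqref{exact} is sufficient. A \emph{cut} is a division of a collection of samples into two nonempty sets such that all observations in one set lie below all those in the other. Reject $H_{ii'}$ if some cut of the $g$ samples separates $i$ from $i'$. If $|\mu_i-\mu_{i'}|\ge\delta$, two consecutive ordered effects between $\mu_i$ and $\mu_{i'}$ differ by at least $\delta/g$. So $H_{ii'}$ is rejected whenever all errors are smaller than $\delta/(2g)$ in absolute value, and $\pi(\infty)=1$.

A false rejection requires a cut within a block of $k\ge2$ samples with equal effects. This has probability at most
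\[
\kappa_k=\sum_{j=1}^{k-1}\binom kj\Big/\binom{kn}{jn}.
\]
The blocks are independent and there are at most $g_0$ of them, so it is enough to prove $\kappa_k\le\kappa$. Equality holds for $k=2$. When $n$ increases by one, $\binom{2n}n$ is multiplied by less than 4. For $k\geq3$, $\binom{kn}{jn}$ is multiplied by at least 4. Indeed, the factor is at least $\binom kj$ by Vandermonde's identity, which settles $k\ge4$, and for $k=3$ it equals $3(3n+1)(3n+2)/\{(2n+1)(2n+2)\}$. We may therefore take $n=3$, where $\kappa=1/10$ and $\kappa_3=1/14$. For $k\ge4$, the bound $\binom{3k}{3j}\ge\binom kj^3$ for the inner terms gives
\[
\kappa_k\le\frac4{(3k-1)(3k-2)}+(k-3)\binom k2^{-2}\le\frac2{55}+\frac1{36}<\frac1{10}.
\]
\done

\pf{Proof of Theorem \ref{tukey}}
The range of $g$ standard normal variables is $2\sqrt{2\log g}+o_p(1)$, and the pooled estimate of $\sigma$ has relative error $O_p(g^{-1/2})$. So Tukey's test rejects when $|\bar Y_i-\bar Y_{i'}|\sqrt{n/2}/\sigma>2\sqrt{\log g}+o_p(1)$. This proves the last assertion.

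The critical value in \eqref{signed} is also $2\sqrt{\log g}+o(1)$. Rescale so that the reference differences are $N(0,1)$ and $Z_j\sim N(\Delta,1)$, where $\Delta=(\mu_i-\mu_{i'})/(\sigma\sqrt2)$. By symmetry let $\Delta\ge0$. The statistic $S_{ii'}$ is nondecreasing in each $Z_j$, since it cannot decrease when an increasing $Z_j$ crosses zero or exchanges its absolute rank with a neighbour. By this monotonicity and a subsequence argument, it suffices to prove
\begin{equation}\label{equiv}
S_{ii'}=n^{-1/2}\sum_jZ_j+o_p(1)
\end{equation}
when $\sqrt n\Delta-2\sqrt{\log g}$ is bounded. In that case $n\Delta^2\sim4\log g$.

Put $U_j=G(|Z_j|)$ and $Q_j=p_j/U_j$. Since $-G'/G\ge\sqrt{2/\pi}>1/2$ on $[0,\infty)$, we have $\big|G^{-1}(p_j)-|Z_j|\big|\le2|\log Q_j|$. The error in \eqref{equiv} is therefore at most twice the average over $j$ of $\sqrt n|\log Q_j|$.

Given $U_j=x$, the count $(\nu+1)p_j-1$ is a sum of $\nu-1$ independent indicators. Of these, $\nu-n$ have mean $x$. The other $n-1$ have a mean in $[x,x+\Delta^2]$, by unimodality and a second-order Taylor expansion in $\Delta$. Using $E\{1+\mathrm{Bin}(\nu-1,x)\}^{-1}\le(\nu x)^{-1}$, we obtain
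\[
E(Q_j^{-1}\mid U_j=x)\le1+\frac1\nu,\qquad E(Q_j\mid U_j=x)\le1+\frac{1+n\Delta^2}{\nu x}.
\]
Now $(\log y)^2\le y+y^{-1}-2$ and $n/\nu\le3/g$. Hence, for a constant $C$,
\begin{equation}\label{logQ}
E(\sqrt n|\log Q_j|\mid U_j)\le C\Big(\frac{\log g}{gU_j}\Big)^{1/2}.
\end{equation}
Along a further subsequence, either $n\ge9$ or $n$ is constant. If $n\ge9$, use $U_j^{-1/2}\le C'e^{Z_j^2/3}$ and $Ee^{Z_j^2/3}=\sqrt3e^{\Delta^2}\le g^{4/9+o(1)}$. The right side of \eqref{logQ} then tends to zero in mean. If $n\ge3$ is constant, then $U_j=g^{-2/n+o_p(1)}$, and the right side tends to zero in probability for each of the finitely many $j$. In both cases \eqref{equiv} follows.\done

\pf{Proof of Theorem \ref{weighted}}
With $\bar a$ the mean of the $2n$ scores, the analysis of variance identity reads
\begin{equation}\label{anova}
(2n-2)\hat\sigma^2_{ii'}=\sum_{k=1}^{2n}\{a(k)-\bar a\}^2-\frac n2(\bar a_{i,ii'}-\bar a_{i',ii'})^2.
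\end{equation}
The scores are nondecreasing, so $\hat\sigma^2_{ii'}$ is smallest when the two samples are completely separated. This smallest value tends to $\rho\sigma_\phi^2$.

Fix the division of the treatments into blocks of equal effects, with sizes $k_b$. The pairwise rankings within blocks depend only on the errors. Moving the blocks apart therefore leaves the numerators and the $\hat\sigma^2_{ii'}$ of the true hypotheses unchanged, while every other $\hat\sigma^2_{ii'}$ eventually takes its smallest value. For each $n$, the supremum of the FWER over this pattern is thus its limit under complete separation of the blocks.

For a true hypothesis, the linearization theorem for square integrable monotone scores \cite[Chapter V]{hs} gives
\[
\sqrt n(\bar a_{i,ii'}-\bar a_{i',ii'})=n^{-1/2}\sum_j\big[\phi\{F(\varepsilon_{ij})\}-\phi\{F(\varepsilon_{i'j})\}\big]+o_p(1).
\]
These variables converge jointly to $\sigma_\phi(X_i-X_{i'})$, with $X_1,\ldots,X_g$ independent standard normal. By \eqref{anova}, $\hat\sigma^2_{ii'}\to\sigma_\phi^2$ in probability for each true hypothesis. Under complete separation of the blocks, $\hat\sigma_w^2\to\sigma_\phi^2\{\rho+(1-\rho)\theta\}$. There are finitely many patterns, so \eqref{worst} follows.

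Finally let $g\to\infty$, and take a fixed number $r\ge2$ of blocks of nearly equal size. Then $\theta\to1/r$, and the range of the $X_i$ in a block, divided by $\sqrt2q_g$, tends to one in probability. So \eqref{worst} tends to one whenever
\[
\limsup_{g\to\infty}\,(q/q_g)<\{\rho+(1-\rho)/r\}^{-1/2}.
\]
This includes $q=q_g$. If $\rho>0$, letting $r$ grow shows that a factor $\rho^{-1/2}-o(1)$ is necessary. The factor $\rho^{-1/2}$ is sufficient, because no block has a larger range than all $g$ variables together.\done

\begin{thebibliography}{99}
\small
\bibitem{arias} Arias-Castro, E., Castro, R. M., T\'anczos, E. and Wang, M. Distribution-free detection of structured anomalies: permutation and rank-based scans. arXiv:1508.03002.
\bibitem{barber} Barber, R. F. and Samworth, R. J. False discovery rate control with compound p-values. arXiv:2507.21465.
\bibitem{blackwell} Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24, 265--272.
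\bibitem{dunn} Dunn, O. J. (1964). Multiple comparisons using rank sums. \emph{Technometrics} 6, 241--252.
\bibitem{dwass} Dwass, M. (1960). Some $k$-sample rank-order tests. In \emph{Contributions to Probability and Statistics}, Stanford University Press, 198--202.
\bibitem{fairley} Fairley, D. and Pearl, D. K. (1984). The Bahadur efficiency of paired versus joint ranking procedures for pairwise multiple comparisons. \emph{Comm. Statist. Theory Methods} 13, 1471--1481.
\bibitem{fithian} Fithian, W. and Lei, L. Conditional calibration for false discovery rate control under dependence. arXiv:2007.10438.
\bibitem{gao} Gao, Z. and Zhao, Q. Simultaneous hypothesis testing using internal negative controls with an application to proteomics. arXiv:2303.01552.
\bibitem{hajek} H\'ajek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. \emph{Ann. Statist.} 2, 75--83.
\bibitem{hs} H\'ajek, J. and \v{S}id\'ak, Z. (1967). \emph{Theory of Rank Tests}. Academic Press.
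\bibitem{hochberg} Hochberg, Y. and Tamhane, A. C. (1987). \emph{Multiple Comparison Procedures}. Wiley.
\bibitem{hoeffding} Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36, 369--401.
\bibitem{ign} Ignatiadis, N. and Roquain, E. Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764.
\bibitem{ingster} Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.
\bibitem{koziol} Koziol, J. A. and Reid, N. (1977). On the asymptotic equivalence of two ranking methods for $K$-sample linear rank statistics. \emph{Ann. Statist.} 5, 1099--1106.
\bibitem{mz} Mansouri, H. and Zhang, F. (2018). Simultaneous rank tests in analysis of covariance based on pairwise ranking. arXiv:1802.03884.
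\bibitem{oude} Oude Voshaar, J. H. (1980). $(k-1)$-mean significance levels of nonparametric multiple comparisons procedures. \emph{Ann. Statist.} 8, 75--86.
\bibitem{pan} Pan, W. (2003). On the use of permutation in and the performance of a class of nonparametric methods to detect differential gene expression. \emph{Bioinformatics} 19, 1333--1340.
\bibitem{steel} Steel, R. G. D. (1960). A rank sum test for comparing all pairs of treatments. \emph{Technometrics} 2, 197--207.
\bibitem{stoepker} Stoepker, I. V., Castro, R. M., Arias-Castro, E. and van den Heuvel, E. Anomaly detection for a large number of streams: a permutation-based higher criticism approach. arXiv:2009.03117.
\bibitem{westfall} Westfall, P. H., Kropf, S. and Finos, L. (2004). Weighted FWE-controlling methods in high-dimensional situations. \emph{IMS Lecture Notes Monogr. Ser.} 47, 143--154.
\bibitem{zou} Zou, S., Liang, Y., Poor, H. V. and Shi, X. Nonparametric detection of anomalous data streams. arXiv:1405.2294.
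\end{thebibliography}

\end{document}
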